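# Timescales of Principal Components in Linear and Linear-Equivalent Random Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of chaotic random networks suggest that the leading principal components (PCs) of activity slow down as $\log N$ with network size. At distance $\epsilon$ from the transition to chaos, mean-field theory gives two timescales, $\epsilon^{-1}$ for single units and $\epsilon^{-2}$ for the population. We determine how slow collective modes can be in stable, noise-driven linear networks with i.i.d. Gaussian couplings. Our assumptions on the noise cover both white noise and the linear equivalent of the chaotic tanh network, whose stability gap is of order $\epsilon^2$. We prove that the timescales of all linear readouts are bounded independently of $N$. For $N\to\infty$ and then $\epsilon\to0$, the slowest readout has timescale $\epsilon^{-2}$, while the leading PCs have a third timescale, $\epsilon^{-3/2}$, each to within a factor of order $\log(1/\epsilon)$. If linear equivalence is assumed, the results on PCs also hold for the nonlinear network, apart from a vanishing fraction of exceptions.

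---

A population of fast neurons can carry slow signals in its correlations. Such signals are candidates for memory, and they are usually sought among the leading PCs of recorded activity. Interpreting a slow PC therefore requires knowing how much slowness unstructured connectivity produces by itself.

Clark, Abbott, and Litwin-Kumar [1] studied this question in the chaotic network of Sompolinsky et al. [2]. At coupling strength $g=1+\epsilon$, their four-point function contains a timescale $\epsilon^{-2}$, far beyond the single-unit timescale $\epsilon^{-1}$. Searching for it in simulated PCs, they found a distribution of timescales with an exponential tail. They inferred that the leading timescales grow as $\log N$, and observed such growth over two decades of $N$. Later work used a variance-weighted average of PC autocovariances as a proxy for the leading PCs [3]. By the scaling form in [1], this average decays on the timescale $\epsilon^{-1}$.

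A description of individual PCs requires the whole covariance matrix. Shen and Hu [4] proposed that it equals that of a noise-driven linear network with the same couplings. Clark [5] and Wakhloo [6] derived this *linear equivalence* by cavity and diagrammatic methods. For linear networks, the covariance eigenvalues have been analyzed at fixed frequency [7], in discrete time [8], and in continuous time near instability [9]. To our knowledge, the timescales of the leading eigenvectors have not been determined. Because the couplings are non-normal, they cannot be read off from the eigenvalues.

In this Letter, we determine these timescales for the linear network. They do not diverge with $N$, and near the transition they follow neither mean-field timescale. We show that a readout loses variance by being either too fast or too slow, and that the two losses balance at $\epsilon^{-3/2}$.

*Model & main results.*—Let $W$ be an $N\times N$ matrix with i.i.d. $\mathcal N(0,1/N)$ entries. Fix $0<\nu<1$ and put $\gamma=1-\nu$, $\theta=\sqrt\gamma$, and $\ell=\log(1/\theta)$. The network is

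$$\phi(\omega)=\sqrt\nu\,z(\omega)W\phi(\omega)+\zeta(\omega),\qquad z(\omega)=\frac1{1+i\omega}. \tag{1}$$

The noises $\zeta_i$ are independent, centered, and stationary, with autocovariance $\sigma^2k(\tau)$. We assume that $k$ is a continuous probability density such that, for a constant $B$,

$$k(0)\le B,\qquad k(\tau)\le Bk(0)e^{-\theta|\tau|},\qquad \int\tau^2k(\tau)\,d\tau\le B/\gamma. \tag{2}$$

Its Fourier transform satisfies $0\le\hat k\le1$.

There are two main examples. For $k(\tau)=e^{-|\tau|}/2$, Eq. (1) is $\dot\phi=-\phi+\sqrt\nu\,W\phi+\text{white noise}$, and $B=2$. The second is the linear equivalent [4,5] of the chaotic network $\dot x=-x+gW\tanh x$. In terms of its single-site order parameters,

$$\nu=g^2\alpha^2,\qquad \sigma^2k=C^\phi-\alpha^2C^x,\qquad \alpha=\langle\tanh'x\rangle. \tag{3}$$

Here Eq. (2) holds with one $B$ for all $g>1$, and $\gamma\sim\epsilon^2/3$ (Appendix A).

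Let $\Sigma_N(\tau)$ be the symmetric part of the stationary lagged covariance. The readout along a unit vector $v$ has autocovariance

$$A_v(\tau)=\langle v,\Sigma_N(\tau)v\rangle=\sigma^2\!\int\!\frac{d\omega}{2\pi}\cos(\omega\tau)\,\hat k(\omega)\,\big\|(1-\sqrt\nu\,zW^T)^{-1}v\big\|^2. \tag{4}$$

Its timescale is $T(v)=\inf\{\tau>0:A_v(\tau)\le A_v(0)/2\}$, half the width used in [1]. The PCs are the eigenvectors of $\Sigma_N(0)$, with variances $\lambda_1\ge\lambda_2\ge\cdots$. We set $\lambda_*=2\sigma^2/\gamma^2$ and $a_v=A_v/\lambda_*$.

Unless a statement concerns $N\to\infty$, the constants in $\lesssim$ and $O(\cdot)$, and the meaning of "small," depend only on $B$. The theorems hold at fixed $\nu$ and $k$, almost surely for all large $N$.

**Theorem 1.** *Every unit vector $v$ satisfies*

$$T(v)\le T_1:=\frac4\gamma\log\frac{10^4B}{\gamma^3}. \tag{5}$$

*For small $\gamma$, some $v$ has $T(v)\gtrsim1/\gamma$.*

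**Theorem 2.** *There is $\Delta_0(B)>0$ such that, whenever $\gamma\le\Delta\le\Delta_0$, every unit vector with $A_v(0)\ge(1-\Delta)\lambda_*$ satisfies*

$$\frac1{\sqrt{\gamma\Delta}}\lesssim T(v)\lesssim\frac{\sqrt\Delta}{\gamma}. \tag{6}$$

**Theorem 3.** *For small $\gamma$, the limit $\Lambda=\lim_N\lambda_1$ satisfies*

$$\theta\lesssim1-\Lambda/\lambda_*\lesssim\theta\ell^2. \tag{7}$$

*Moreover, there is $\beta=\beta(\nu,k)>0$ such that each of the first $\beta N$ PCs has*

$$\gamma^{-3/4}/\ell\lesssim T(v)\lesssim\gamma^{-3/4}\,\ell. \tag{8}$$

For Eq. (3), the leading PCs thus have variance $\Lambda\sim6\sqrt3\,\pi/\epsilon^2$ and timescale $\epsilon^{-3/2}$, up to the logarithm. The passage to the nonlinear network is conditional.

**Corollary.** *Fix $g>1$, and let $E_N(\tau)$ be the difference between the symmetrized stationary covariances of $\tanh x$ and of its linear equivalent. Suppose that, almost surely, $\|E_N(\tau)\|_F^2=O(\kappa_N)$ locally uniformly in $\tau$, where $1\le\kappa_N=o(N)$. Then, with $O(\kappa_N)$ exceptions, the PCs of the nonlinear network obey Eq. (5) and, for small $\epsilon$, the first $\beta N$ of them obey Eq. (8). If also $\|E_N(\tau)\|_{\rm op}\to0$ locally uniformly, there are no exceptions.*

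The cavity calculation of [5] predicts a Frobenius error of order one. We do not prove this hypothesis. The corollary is derived in Appendix E.

*Fock-space picture.*—Let $V$ and $S$ be the creation operators on the full Fock space $\mathcal F$ over $\mathbb C^2$, so that $V^*V=S^*S=1$ and $S^*V=0$. The large-$N$ limit of $W^T$ is the circular operator $c=V+S^*$ [10]. Computing operator norms in this representation follows Lehner [11].

For $v\in\mathcal F$, define $\Sigma(\tau)$ and $A_v$ by Eq. (4) with $c$ in place of $W^T$. Appendix B proves the following.

**Lemma 1.** *Almost surely, $\lambda_1\to\Lambda=\|\Sigma(0)\|$, and for each $\eta>0$ the following hold at large $N$. The fraction of the $\lambda_j$ exceeding $\Lambda-\eta$ is bounded away from zero. For every unit $v\in\mathbb R^N$ and every $\tau$, some unit $v'\in\mathcal F$ has $|A_v(0)-A_{v'}(0)|+|A_v(\tau)-A_{v'}(\tau)|<\eta$.*

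A unit vector in $\mathcal F$ has an orthogonal expansion $v=\sum_{t\ge0}S^tv_t$ with $v_t\in\ker S^*$. Define

$$r_v(n)=\langle v,S^{*n}v\rangle,\qquad p_v(\omega)=\frac1{2\pi}\Big\|\sum_tv_te^{i\omega t}\Big\|^2 .$$

Then $p_v$ is a probability density on the circle $[-\pi,\pi]$, with Fourier coefficients $r_v(n)$.

Put $\xi_t=c^tv$, $e_t=S^{*t}v$, $u_0=0$, and $u_{t+1}=V\xi_t\in\ker S^*$. By induction,

$$\xi_t=u_t+e_t=\sum_{j=0}^tV^{t-j}e_j,\qquad e_j=v_j+Se_{j+1}. \tag{9}$$

The vectors $V^{t-j}Se_{j+1}$ are orthogonal, and $\sum_{j\le t}\|v_j\|\le\sqrt{t+1}$. This recovers a weak form of a known bound [12],

$$\|c^t\|\le2\sqrt{t+1}. \tag{10}$$

Our main tool is a conservation law. For $0<s<1$, $b=1/s-1$, and $n\ge0$,

$$\sum_{t\ge0}s^{t+1}\langle bu_t-v_t,\;bu_{t+n}-v_{t+n}\rangle=r_v(n). \tag{11}$$

To prove it, let $U_t=\langle u_t,u_{t+n}\rangle$ and $F_t=\langle e_t,e_{t+n}\rangle$. Equation (9) gives

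$$\begin{aligned}M_t&:=\langle u_t,v_{t+n}\rangle+\langle v_t,u_{t+n}\rangle=U_{t+1}-U_t-F_t,\\ D_t&:=\langle v_t,v_{t+n}\rangle=F_t-F_{t+1}.\end{aligned}$$

The summand in Eq. (11) is therefore $s^t(bU_t+F_t)-s^{t+1}(bU_{t+1}+F_{t+1})$. The sum telescopes to $F_0=r_v(n)$.

Define a linear operator $L$ by $(Lv)_t=\nu^{t+1}[(\nu^{-2}-1)u_t-v_t]$. At $s=\nu^2$, Eq. (11) says that

$$L^*S^{*n}L=\nu^nS^{*n}. \tag{12}$$

Thus $L$ is an isometry, and $p_{Lv}=P*p_v$, where $P$ is the Poisson kernel with Fourier coefficients $\nu^{|n|}$. In words, $L$ broadens every spectrum by about $\gamma$.

We next relate $L$ to variance. Set

$$y_t=\frac\gamma{\sqrt2}\,\nu^{t/2}\xi_t,\qquad R(n)=\sum_{t\ge0}\langle y_t,y_{t+n}\rangle,\qquad \delta=\|v-Lv\|^2 .$$

Let a bar denote the sum over $t$ with weight $\nu^t$. Equation (11) at $s=\nu$ and the definition of $L$ give

$$2\nu^{-n/2}R(n)=\frac{\gamma^2}\nu\bar U=r_v(n)+\gamma\bar M-\nu\bar D,$$

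$$Z(n):=\langle Lv,S^{*n}v\rangle+\nu^{-n}\langle v,S^{*n}Lv\rangle=\frac{1+\nu}\nu\,\gamma\bar M-2\nu\bar D .$$

Eliminating $\bar M$, we obtain

$$2\nu^{-n/2}R(n)=r_v(n)+\frac\nu{1+\nu}\big[Z(n)-\gamma\bar D\big],\qquad|\bar D|\le1. \tag{13}$$

At $n=0$ we have $Z=2-\delta$ and $\bar D\ge0$, so

$$R(0)\le1,\qquad R(0)=1-\delta/4+O(\gamma). \tag{14}$$

Equation (12) also gives $(1-\nu^n)|r_v(n)|\le2\sqrt\delta$. Both inner products in $Z(n)$ lie within $\sqrt\delta$ of $r_v(n)$. Hence, for $\gamma\le1/2$,

$$|R(n)|\lesssim\frac{\sqrt\delta}{\gamma n}+\gamma,\qquad1\le n\le1/\gamma. \tag{15}$$

*Bounded timescales.*—We prove Theorem 1. Let $\Gamma_m$ and $\Gamma'_n$ be independent sums of $m$ and $n$ unit exponential variables. Since $z^n=\mathbb Ee^{-i\omega\Gamma_n}$, expanding the resolvent gives

$$A_v(\tau)=\sigma^2\sum_{m,n\ge0}\nu^{(m+n)/2}\,\mathrm{Re}\langle\xi_m,\xi_n\rangle\;\mathbb E\,k(\tau+\Gamma_m-\Gamma_n').$$

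By Eq. (2), $k(x)\le Bk(0)e^{-\gamma x/4}$ for all real $x$. The expectation is therefore at most $Bk(0)e^{-\gamma\tau/4}(1-\gamma/4)^{-n}$. Using Eq. (10), $\sqrt\nu\le(1-\gamma/4)^2$, and $\sum_n\sqrt{n+1}\,s^n\le(1-s)^{-3/2}$, we find

$$|A_v(\tau)|\le256B\sigma^2k(0)\,\gamma^{-3}e^{-\gamma\tau/4}.$$

Since $\|1-\sqrt\nu\,zc\|\le3$, we also have $A_v(0)\ge\sigma^2k(0)/9$. Thus $|A_v(T_1)|\le A_v(0)/4$ on $\mathcal F$, and Lemma 1 yields Eq. (5).

For the lower bound, let $v$ be $n^{-1/2}\sum_{j=1}^nV^j$ applied to the vacuum. Then $\|(c-1)v\|^2=2/n$. By Appendix B, there are real unit vectors $v^{(N)}$ with $\|(W^T-1)v^{(N)}\|\to0$, and the resolvents in Eq. (4) stay bounded. With $b=1-\sqrt\nu$, we obtain, uniformly in the lag,

$$A_{v^{(N)}}/\sigma^2\to k+\frac{1-b^2}{2b}\,k*e^{-b|\cdot|}.$$

The first term lies in $[0,B]$. The second is $\gtrsim1/\gamma$ at lag zero, by Eq. (2), and retains at least a fraction $e^{-b\tau}$ of that value at lag $\tau$. Hence $T(v^{(N)})\gtrsim1/\gamma$. ∎

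*Trade-off between variance and timescale.*—We prove Theorem 2, working first in $\mathcal F$. For $t\ge1$, let $\pi_t(x)=e^{-x}x^{t-1}/(t-1)!$ for $x>0$, and zero otherwise. This is a Gamma density in $x$ and a Poisson distribution in $t-1$. Define

$$Y(x)=\sum_{t\ge1}\pi_t(x)y_t,\qquad\hat Y(\omega)=\sum_{t\ge1}z(\omega)^ty_t .$$

The two normalizations of $\pi_t(x)$ give

$$\mathcal D:=\sum_{t\ge1}\|y_t\|^2-\|Y\|_2^2=\sum_{t\ge1}\int\pi_t(x)\|y_t-Y(x)\|^2dx\ge0. \tag{16}$$

In particular, $\|Y\|_2\le1$. The term $t=0$ of the resolvent has $\|y_0\|\le\gamma$, and $\int\hat k\,d\omega/2\pi\le B$. Therefore

$$a_v(\tau)=\int\frac{d\omega}{2\pi}\cos(\omega\tau)\,\hat k\,\|\hat Y\|^2+O(\gamma). \tag{17}$$

With Eq. (14), this splits the missing variance into three nonnegative parts:

$$1-a_v(0)=\frac\delta4+\mathcal D+\int\frac{d\omega}{2\pi}(1-\hat k)\|\hat Y\|^2+O(\gamma). \tag{18}$$

Suppose that $a_v(0)\ge1-\Delta$, with $\gamma\le\Delta\le1/16$. Each part is then $O(\Delta)$.

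We first show that the readout cannot be fast. By Pinsker's inequality, Poisson laws with means $x$ and $x+d$ have total variation distance at most $d/(2\sqrt x)$. Thus $\sum_t\min\{\pi_t(x),\pi_t(x+d)\}\ge1/2$ for $x\ge d^2$. Comparing $Y(x)$ and $Y(x+d)$ with $y_t$ in Eq. (16) gives

$$\int_{d^2}^\infty\|Y(x+d)-Y(x)\|^2dx\le8\mathcal D .$$

Split a lag $\tau$ into $j$ steps of length $d=\tau/j$. On $x\ge d^2$, use the triangle inequality. On $x<d^2$, use the bound $\|Y(x)\|^2\le2\gamma^2(x+2)$ for $x>0$, which follows from Eq. (10). The result is

$$\|Y(\cdot+\tau)-Y\|_2^2\lesssim j^2\Delta+\gamma^2(1+d^2+\tau)^2 .$$

Let $w=\gamma\tau^2\Delta$. If $0<w\le1$, choose $j=\lceil w^{1/3}/\sqrt\Delta\,\rceil$. Then $\gamma d^2\le w^{1/3}$ and $\gamma^2\tau^2\le w$, so

$$\|Y(\cdot+\tau)-Y\|_2^2\lesssim\Delta+w^{2/3}. \tag{19}$$

For $w>1$ this is trivial. Equation (17) now gives

$$a_v(0)-a_v(\tau)\lesssim\Delta+(\gamma\tau^2\Delta)^{2/3}. \tag{20}$$

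We next show that the readout cannot be slow, by comparing $a_v$ with $R$. Let $\Omega=\theta\Delta^{1/4}$. Averaging Eq. (19) over $0\le\tau\le2/\Omega$ shows that $\int_{|\omega|>\Omega}\|\hat Y\|^2d\omega\lesssim\Delta^{1/3}$.

For $|\omega|\le\Omega$, write $z=e^{-i\omega+\varphi}$, where $|\varphi|\le\omega^2/2\le\gamma\sqrt\Delta/2$. With $\hat y(\omega)=\sum_{t\ge1}y_te^{-i\omega t}$,

$$\hat Y-\hat y=\sum_{j\ge1}\frac{\varphi^j}{j!}\sum_{t\ge1}t^jy_te^{-i\omega t}.$$

We have $t^j/j!\le(4/\gamma)^je^{\gamma t/4}$, and Eq. (10) gives $\sum_te^{\gamma t/2}\|y_t\|^2\lesssim1$. By Parseval's identity, the $L^2[-\Omega,\Omega]$ norm of $\hat Y-\hat y$ is $\lesssim\sum_{j\ge1}(2\sqrt\Delta)^j\lesssim\sqrt\Delta$. Using the third part of Eq. (18) to remove $\hat k$,

$$a_v(n)=\int_{-\Omega}^{\Omega}\frac{d\omega}{2\pi}\cos(n\omega)\|\hat y\|^2+O(\Delta^{1/3}).$$

The total mass of $\|\hat y\|^2/2\pi$ on the circle is at most one. The case $n=0$ therefore shows that its mass outside $[-\Omega,\Omega]$ is $O(\Delta^{1/3})$. Hence $a_v(n)=\mathrm{Re}\,R(n)+O(\Delta^{1/3})$ for integer $n$, and Eq. (15) yields

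$$|a_v(n)|\lesssim\frac{\sqrt\Delta}{\gamma n}+\Delta^{1/3},\qquad1\le n\le1/\gamma. \tag{21}$$

Lemma 1 with $\eta=\gamma\lambda_*$ extends Eqs. (20) and (21) to finite $N$, for $\Delta\le1/32$. Choose $c_0$ small, $C_0$ large, and then $\Delta_0$ small. We obtain $a_v(0)\ge3/4$ and

$$\begin{aligned}a_v(0)-a_v(\tau)&\le1/100&&\text{for }0\le\tau\le T_-:=c_0/\sqrt{\gamma\Delta},\\ |a_v(T_+)|&\le1/4&&\text{for }T_+:=\lceil C_0\sqrt\Delta/\gamma\rceil .\end{aligned} \tag{22}$$

Thus $T_-\le T(v)\le T_+$. ∎

*Leading principal components.*—The bounds in Eq. (6) are compatible only if $\Delta\gtrsim\theta$. Applied to the first PC, this proves the left side of Eq. (7). It remains to construct a readout that nearly reaches this limit. Let

$$G(\omega)=\min\{|\omega|/\theta,1\},\qquad\mathcal G=\int G^2p_v\,d\omega .$$

**Lemma 2** (Appendix C). *For small $\gamma$, every unit $v\in\mathcal F$ satisfies $1-a_v(0)\lesssim\delta+\mathcal G+\theta$.*

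**Lemma 3** (Appendix D). *For small $\gamma$, some unit $v\in\mathcal F$ satisfies $\delta+\mathcal G\lesssim\theta\ell^2$.*

Together, these prove the right side of Eq. (7). By Lemma 1, there is $\beta>0$ such that at least $2\beta N$ PCs have variance above $\Lambda-\theta\lambda_*$. Theorem 2 applies to them with $\Delta$ a constant multiple of $\theta\ell^2$. This gives Eq. (8) and proves Theorem 3. ∎

*Discussion.*—Theorem 2 explains the exponent. A high-variance readout with timescale $T$ loses a fraction $\gtrsim1/(\gamma T^2)$ of its variance because its power lies away from zero frequency. It also loses a fraction $\gtrsim(\gamma T)^2$, because a narrow spectrum cannot be nearly invariant under the broadening by $L$. These losses balance at $T=\gamma^{-3/4}$. The leading-order variance $\lambda_*$ agrees with the discrete-time spectral edge found in [8]. The timescale is set by the correction to it, Eq. (7).

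In the linear-equivalent network, the population timescale $\epsilon^{-2}$ of [1] is thus attained by a linear readout and cannot be improved by more than a logarithm. The leading PCs miss it by a factor of about $\epsilon^{1/2}$. Under the hypothesis of the corollary, any limiting distribution of PC timescales in the nonlinear network has bounded support. The exponential tail behind the $\log N$ prediction then cannot persist as $N\to\infty$.

Two questions remain open here. We have not removed the logarithms in Eqs. (5) and (8). Excluding a few exceptional PCs of the nonlinear network requires more than linear equivalence in Frobenius norm.

*Appendix A: Noise of the chaotic network.*—Write $C^x=q\rho$, where $\rho$ decreases from $\rho(0)=1$ to zero and $\rho'(0)=0$. The single-site equation [2] is $\rho''=\rho-g^2C^\phi/q$. A Hermite expansion gives $C^\phi=\sum_{j\text{ odd}}b_j\rho^j$, with $b_j\ge0$ and $b_1=\alpha^2q$. Hence

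$$\sigma^2k=\sum_{j\ge3}b_j\rho^j\ge0,\qquad\rho''=\gamma\rho-g^2\sigma^2k/q .$$

Integrating from infinity and using $\rho'(0)=0$,

$$\gamma=\frac{2g^2}q\sum_{j\ge3}\frac{b_j}{j+1}>0,\qquad\rho'^2=\gamma\rho^2\Big(1-\sum_{j\ge3}w_j\rho^{j-1}\Big),$$

where the weights $w_j\propto b_j/(j+1)$ sum to one. It follows that $e^{-\theta|\tau|}\le\rho\le\mathrm{sech}(\theta\tau)$, so $k\le k(0)\rho^3\le8k(0)e^{-3\theta|\tau|}$.

The ratio $k/\rho^3$ decreases with $|\tau|$. The second moment of $k$ is therefore at most that of $\rho^3/\int\rho^3$, which is at most $16/(9\gamma)$.

Since $\sigma^2\ge2b_3/(3\theta)$, we have $k(0)\le(3\theta/2)\sum_{j\ge3}b_j/b_3$. Here $b_3>0$, because $\mathrm{sech}^2x$ and $x^2$ are negatively correlated. The ratio is continuous in $q$. It tends to one as $q\to0$, and to its finite value for the sign function as $q\to\infty$. This proves Eq. (2) uniformly in $g$.

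The formula for $\gamma$ implies $g^{-2}\le C^\phi(0)/q$, so $g\to1$ forces $q\to0$. In this limit, $\alpha=1-q+O(q^2)$, $b_3\sim2q^3/3$, and $w_3\to1$. Thus $q\sim\epsilon$, $\gamma\sim\epsilon^2/3$, and $\int\rho\sim\pi/\theta$, as in [1]. Integrating the equation for $\rho''$ gives $\sigma^2=(q\gamma/g^2)\int\rho\sim\pi\epsilon^2/\sqrt3$. Hence $\lambda_*\sim6\sqrt3\,\pi/\epsilon^2$.

*Appendix B: Large-$N$ limit.*—We use strong convergence, proved by Haagerup and Thorbjørnsen [13] and, for real matrices, by Schultz [14]. Almost surely, every noncommutative polynomial $Q$ satisfies $\|Q(W^T,W)\|\to\|Q(c,c^*)\|$. In addition, its normalized trace converges to the vacuum expectation, which is faithful on the $C^*$-algebra of $c$ [10]. For self-adjoint $Q$, both extreme eigenvalues therefore converge, and both lie in the support of the limiting spectral distribution.

By Eq. (10), some $n_0$ has $\|c^{n_0}\|<\nu^{-n_0/4}$. Submultiplicativity then gives $\|W^n\|\le C_\nu\nu^{-n/4}$ for all $n$ and all large $N$. In particular, the network is stable and its resolvents are bounded.

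The coefficient of $W^m(W^T)^n$ in $\Sigma_N(\tau)$ is at most $\sigma^2k(0)\nu^{(m+n)/2}$ in modulus. This series converges in norm uniformly in $N$ and $\tau$, so the statements above extend to it. This proves the assertions about eigenvalues in Lemma 1.

Similarly, the top eigenvalue of $s_1\Sigma_N(0)+s_2\Sigma_N(\tau)$ converges uniformly over $s_1^2+s_2^2=1$ and $\tau$. The convergence is uniform because each truncation ranges over a bounded, finite-dimensional set of polynomials. These top eigenvalues form the support function of the set of pairs $(A_v(0),A_v(\tau))$. The corresponding set in $\mathcal F$ is convex by the Toeplitz–Hausdorff theorem, which gives the last assertion. ∎

*Appendix C: Variance of a trial vector.*—For $t,t'\ge1$, let

$$H_{tt'}=\iint\pi_t(x)\,k(x-x')\,\pi_{t'}(x')\,dx\,dx' .$$

This kernel is symmetric and nonnegative. Equations (14) and (17) give

$$1-a_v(0)=\frac\delta4+\sum_{t\ge1}\Big(1-\sum_{t'}H_{tt'}\Big)\|y_t\|^2+\sum_{t,n\ge1}H_{t,t+n}\|y_{t+n}-y_t\|^2+O(\gamma). \tag{23}$$

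Let $X$ be the sum of $\Gamma_t$ and an independent variable with density $k$. It has mean $t$ and variance at most $t+B/\gamma$, and $H_{tt'}=\mathbb E\,\pi_{t'}(X)$. Chebyshev's inequality and the Poisson moments give

$$1-\sum_{t'}H_{tt'}=\mathbb P(X\le0)\le\frac{t+B/\gamma}{t^2},\qquad\sum_{n\ge1}H_{t,t+n}(1+\gamma n^2)\lesssim1+\gamma t .$$

Since $\|y_t\|^2\le2\gamma^2\nu^t(t+1)$, the first sum in Eq. (23) is $\lesssim\gamma\ell\lesssim\theta$.

For the second sum, note that $c^t=V^t$ on $\ker S^*$. Applying $c^t$ to $\xi_n=u_n+e_n$ gives

$$\xi_{t+n}-\xi_t=V^tu_n+c^t(S^{*n}-1)v .$$

Here $\|u_n\|^2\le4n$, and

$$\|(S^{*n}-1)v\|^2\le2-2\,\mathrm{Re}\,r_v(n)\le(4+\gamma n^2)\,\mathcal G .$$

Using also $1-\nu^{n/2}\le\gamma n$ and $n\le(1+\gamma n^2)/\theta$, we find

$$\|y_{t+n}-y_t\|^2\lesssim\gamma^2\nu^t(1+\gamma n^2)\big[\theta^{-1}+(t+1)(\mathcal G+\gamma)\big].$$

Summing over $n$ and then $t$ bounds the second sum by $O(\theta+\mathcal G)$. ∎

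*Appendix D: Constructing the trial vector.*—We balance the broadening by $L$ against a weak filter that suppresses high frequencies. Let $h=G/\ell$, with conjugate function

$$\tilde h(\omega)=\frac1{2\pi}\int_0^\pi[h(\omega-x)-h(\omega+x)]\cot\frac x2\,dx .$$

The difference $G(\omega-x)-G(\omega+x)$ is at most $2\min\{x,|\omega|\}/\theta$ in modulus. It vanishes outside a set of $x$ of length $4\theta$, which lies in $[0,2\theta]$ when $|\omega|\le\theta$. Hence

$$|\tilde h|\lesssim\ell^{-1}G\log(e/G)\lesssim G+\theta. \tag{24}$$

The outer function $m=e^{h+i\tilde h}$ and its reciprocal extend to bounded analytic functions on the disk. Thus $m(S)$ is invertible, and it multiplies $p_v$ by $e^{2h}$.

The isometry $L$ is not surjective, since otherwise Eq. (12) would give $\|S^*\|=\nu\|S^*\|$. The operator $m(S)^{-1}L$ is therefore bounded below but has zero in its spectrum. Let $\mu$ be the largest point of its spectrum in $[0,\infty)$. As a boundary point of the spectrum, $\mu$ is an approximate eigenvalue, and so $\mu>0$.

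Take a sequence of unit vectors with $\|Lv-\mu\,m(S)v\|\to0$. Then $\|P*p_v-\mu^2e^{2h}p_v\|_1\to0$. The functions $P*p_v$ are equicontinuous and lie between two positive constants. Along a subsequence, $p_v$ therefore converges in $L^1$ to a continuous, positive probability density $p$ with

$$P*p=\mu^2(1+f)\,p,\qquad f=e^{2h}-1\ge2G/\ell. \tag{25}$$

We first bound $\mu$. For real $\chi$,

$$2\chi(\omega)\chi(\omega')\le\chi(\omega)^2\frac{p(\omega')}{p(\omega)}+\chi(\omega')^2\frac{p(\omega)}{p(\omega')}.$$

Integrating against $P(\omega-\omega')$ and using Eq. (25) gives $\langle\chi,P*\chi\rangle\le\mu^2\int(1+f)\chi^2$.

Let $\chi$ be the tent function on $|\omega|\le\theta^{3/2}$ with $\|\chi\|_2=1$. Since $\nu^{|n|}\ge1-\gamma|n|$, the left side is at least $1-\gamma\|\chi'\|_2=1-O(\sqrt\theta)$. On the support of $\chi$, $f\lesssim\sqrt\theta$. Thus $1-\mu^2\lesssim\sqrt\theta$.

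Next, integrate Eq. (25) against $1$ and against $f$:

$$\mu^2\!\int fp=1-\mu^2,\qquad\mu^2\!\int f^2p=\int(P*f-f)\,p+(1-\mu^2)\!\int fp .$$

The first identity gives $\mu\le1$ and $\int fp\lesssim\sqrt\theta$. Moreover, $|f(\omega)-f(\omega')|\lesssim G(\omega-\omega')/\ell$ and $P(\omega)\lesssim\gamma/(\gamma^2+\omega^2)$, so

$$\|P*f-f\|_\infty\lesssim\ell^{-1}\!\int PG\lesssim\theta .$$

The second identity now gives $\int f^2p\lesssim\theta$. Along our sequence, therefore, $\mathcal G\to\int G^2p\lesssim\theta\ell^2$. Finally, Eq. (24) yields

$$\delta\to\int|1-\mu m|^2p\lesssim(1-\mu)^2+\int(h^2+\tilde h^2)\,p\lesssim\theta\ell^2 .$$

A sufficiently late member of the sequence proves Lemma 3. ∎

*Appendix E: Nonlinear network.*—Let $v^{(j)}$ be orthonormal PCs of the nonlinear network. At each lag,

$$\sum_j\langle v^{(j)},E_N(\tau)v^{(j)}\rangle^2\le\|E_N(\tau)\|_F^2 .$$

Fix a small $\eta>0$, depending on $g$. Discard the $O(\kappa_N)$ PCs whose autocovariance error exceeds $\eta$ at lag $0$ or $T_1$. In $\mathcal F$ we proved $A_v(0)\ge\sigma^2k(0)/9$ and $|A_v(T_1)|\le A_v(0)/4$. By Lemma 1, the remaining PCs obey Eq. (5).

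For small $\epsilon$, the Hoffman–Wielandt inequality shows that the first $\beta N$ nonlinear variances exceed $\Lambda-2\theta\lambda_*$. For the retained PCs among these, the linear-equivalent autocovariances satisfy Eq. (22), with $\Delta$ a constant multiple of $\theta\ell^2$. Discard a further $O(\kappa_N)$ PCs whose error exceeds $\eta$ at $T_+$, or in root mean square over $[0,T_-]$. The upper bound in Eq. (8) follows.

For the lower bound, any stationary autocovariance $A$ has increments $I(\tau)=A(0)-A(\tau)$ satisfying $I(\tau)\le2I(s)+2I(|\tau-s|)$. Averaging over $s$ bounds the maximum of $I$ on $[0,T_-]$ by six times its mean. By Eq. (22), this maximum is at most $6(\lambda_*/100+2\eta)$, which is less than $A(0)/2$.

If $E_N\to0$ locally uniformly in operator norm, no PC is discarded at large $N$. ∎

---

[1] D. G. Clark, L. F. Abbott, and A. Litwin-Kumar, Dimension of activity in random neural networks, Phys. Rev. Lett. **131**, 118401 (2023); arXiv:2207.12373.

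[2] H. Sompolinsky, A. Crisanti, and H. J. Sommers, Chaos in random neural networks, Phys. Rev. Lett. **61**, 259 (1988).

[3] D. G. Clark, O. Marschall, A. van Meegen, and A. Litwin-Kumar, Connectivity structure and dynamics of nonlinear recurrent neural networks, arXiv:2409.01969.

[4] X. Shen and Y. Hu, Covariance spectrum in nonlinear recurrent neural networks, arXiv:2508.05288.

[5] D. G. Clark, Linear equivalence of nonlinear recurrent neural networks, arXiv:2604.23489.

[6] A. J. Wakhloo, preprint (2026); Ref. 24 of [5].

[7] Y. Hu and H. Sompolinsky, PLoS Comput. Biol. **18**, e1010327 (2022).

[8] J. A. Zavatone-Veth, Stationary covariance spectra of discrete-time non-normal random recurrent dynamics, arXiv:2606.31944.

[9] P. Feng, Covariance spectra of random linear systems near instability, arXiv:2610.34920.

[10] D. Voiculescu, K. Dykema, and A. Nica, *Free Random Variables* (AMS, 1992); J. A. Mingo and R. Speicher, *Free Probability and Random Matrices* (Springer, 2017).

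[11] F. Lehner, Computing norms of free operators with matrix coefficients, Amer. J. Math. **121**, 453 (1999).

[12] F. Larsen, Powers of R-diagonal elements, J. Operator Theory **47**, 197 (2002).

[13] U. Haagerup and S. Thorbjørnsen, Ann. of Math. **162**, 711 (2005).

[14] H. Schultz, Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases, Probab. Theory Relat. Fields **131**, 261 (2005).
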